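\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\UL}{\mathrm{UL}}
\newcommand{\OL}{\mathrm{OL}}
\newcommand{\hX}{\widehat X}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{A Short Proof of the Diffusion Limit for\\ Queues with Rechargeable Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Erlang--S$^*$ queue, customers may abandon and servers may leave to recharge after a service. Fuentes-Quezada and Pender proved a many-server diffusion limit for this queue on finite time intervals, assuming that the scaled initial state converges and that the fluid path avoids the boundary between underload and overload. We give a short proof of their theorem. The usual route establishes a fluid limit first and then passes through a martingale central limit theorem or a random time change theorem. We replace these stages by one deterministic first-exit lemma, which reduces the theorem to substituting the proposed limit into the equation of the queue. The probabilistic input is the convergence of a centered Poisson process to Brownian motion, for which we include an elementary proof. The argument requires no moment condition on the initial state and applies unchanged to fluid paths that meet the boundary. A second substitution into the same lemma gives the fluid limit.
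\end{abstract}

\section{Introduction}

A delivery drone that has finished a job may have to recharge before it can take another. The capacity of a fleet is therefore random and depends on the work that the fleet has recently done. Fuentes-Quezada and Pender \cite{FP} model this effect by the Erlang--S$^*$ queue, whose state consists of the number of customers $Q$ and the number of active servers $S$. Their main limit theorem \cite[Theorem~4.1]{FP} says that, as long as the fluid path stays off the line $q=s$, the fluctuations of a large system around that path converge to the solution of a linear stochastic differential equation. Their covariance formulas and joint-normal staffing rules rest on this theorem.

The difficulty in proving it is feedback. The queue is driven by Poisson processes whose clocks run at speeds set by the queue itself. To know the noise one must know the clocks, and to know the clocks one must know the queue. The proof in \cite{FP} handles this in stages. A Gr\"onwall estimate first gives the fluid limit. The fluid limit then confines the queue to one side of the boundary and identifies a quadratic variation. The martingale functional central limit theorem (FCLT) and the continuity of a solution map finish the argument.

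This staged approach goes back to Kurtz \cite{K71}. The shortest version that we know is that of Ethier and Kurtz \cite[Section~11.2]{EK}, which Pang, Talreja and Whitt \cite[Section~4]{PTW} present for many-server queues. It needs only the FCLT for Poisson processes, but it still proves the fluid limit, applies the random time change theorem, and then applies the continuous mapping theorem to an integral equation. Armbruster \cite{A} gives an elementary proof of the fluid stage on bounded state spaces.

Limits on the boundary are not proved in \cite{FP}, but they are within reach of earlier general theory. Mandelbaum, Massey and Reiman \cite{MMR} treat nonsmooth rates by combining strong approximations with a generalized derivative. Moreover, if charging is viewed as an optional second phase of service, the Erlang--S$^*$ queue becomes an $M/Ph/c+M$ queue. Dai, He and Tezcan \cite{DHT} obtain diffusion limits for such queues at critical and overloaded equilibria, again through a fluid limit, a random time change and a continuous map. Our contribution is thus a proof, and we claim no priority for the limits themselves.

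In this paper we remove the feedback before doing any probability. Lemma~\ref{lem:compare} says that if a candidate path nearly solves the equation of the queue for \emph{all} clock readings close to the candidate's own, then the queue stays close to the candidate. This hypothesis involves the queue only through its initial state. We can therefore test the candidate $x+\hX/\sqrt n$ directly, where $x$ is the fluid path and $\hX$ is the proposed limit, without knowing anything about the path of the queue beforehand. Table~\ref{tab:steps} shows which steps this saves.

\begin{table}[ht]
\centering\small
\begin{tabular}{lccc}
\toprule
Step in the diffusion proof & Proof in \cite{FP} & Poisson route \cite{EK,PTW} & This paper\\
\midrule
FCLT used & martingale & Poisson & Poisson\\
Fluid limit proved beforehand & yes & yes & no\\
Limit of brackets or random clocks & yes & yes & no\\
Drift expanded along & the queue & the queue & the candidate\\
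Concluding step & solution map on $D$ & solution map on $D$ & Lemma~\ref{lem:compare}\\
\bottomrule
\end{tabular}
\caption{Ingredients of the three arguments.}\label{tab:steps}
\end{table}

Several of our ingredients are borrowed. Bounding an error by the defect of an approximate solution is classical for differential equations, and our exponential barrier comes from a standard proof of Gr\"onwall's inequality. Darling and Norris \cite{DN} use exit times and tubes to prove fluid limits. Kurtz \cite{K78} and Prodhomme \cite{P} couple chains having smooth rates to $x+\hX/\sqrt n$, and they obtain error rates from the much deeper Koml\'os--Major--Tusn\'ady theorem. What we add is the observation that one barrier, placed at the diffusion scale, controls the state and the clocks together.

\subsection{Contributions of the Paper}
All limits below are on a fixed interval $[0,T]$, under many-server scaling, with convergent scaled initial states.
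\begin{enumerate}
\item A proof of the diffusion limit \cite[Theorem~4.1]{FP} that uses no preliminary fluid limit, no tightness argument and no martingale FCLT.
\item The same conclusion, by the same proof, without square integrability of the initial limit. The proof also covers fluid paths that meet the boundary, where the limiting drift is piecewise linear.
\item A proof of the fluid limit \cite[Theorem~3.1]{FP} in a few lines from the same lemma.
\end{enumerate}

\subsection{Organization of the Paper}
Section~\ref{sec:model} sets up the model and proves the comparison lemma. Section~\ref{sec:fluid} states the fluid limit. Section~\ref{sec:diffusion} states the diffusion limit and recovers the covariance formulas of \cite{FP}. Section~\ref{sec:conclusion} concludes, and Appendix~\ref{app:proofs} contains the remaining proofs in full.

\section{The Erlang--S\texorpdfstring{$^*$}{*} model}\label{sec:model}

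\subsection{Model construction}
Fix $\lambda,\mu,\theta,\gamma>0$, $p\in[0,1]$ and a positive integer $c$. The $n$th system has arrival rate $n\lambda$ and $nc$ servers. The service, abandonment and charging rates are $\mu$, $\theta$ and $\gamma$, and $p$ is the probability that a service is followed by charging. Write $X^n=(Q^n,S^n)$ for the state, and read all vectors as columns. The scaled state $\bar X^n=X^n/n$ lies in $\mathcal E=[0,\infty)\times[0,c]$. The Markov chain $X^n$ jumps by $\ell_k$ at rate $n\beta_k(\bar X^n)$, where
\[
\begin{array}{c|l|c|l}
k&\text{event}&\ell_k&\beta_k(q,s)\\\hline
1&\text{arrival}&(1,0)&\lambda\\
2&\text{service, no charging}&(-1,0)&(1-p)\mu(q\wedge s)\\
3&\text{service, then charging}&(-1,-1)&p\mu(q\wedge s)\\
4&\text{abandonment}&(-1,0)&\theta(q-s)^+\\
5&\text{end of charging}&(0,1)&\gamma(c-s).
\end{array}
\]
These formulas define $\beta=(\beta_1,\dots,\beta_5)$ on all of $\R^2$, and $\beta\ge0$ on $\mathcal E$. Since $q\wedge s=q-(q-s)^+$, the drift $b=\sum_k\ell_k\beta_k$ equals
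\begin{equation}\label{eq:drift}
b(q,s)=\binom{\lambda}{\gamma c}+J_\UL\binom qs+h\,(q-s)^+,
\qquad
J_\UL=\begin{pmatrix}-\mu&0\\-p\mu&-\gamma\end{pmatrix},
\quad
h=\binom{\mu-\theta}{p\mu}.
\end{equation}
Let $L$ be a Lipschitz constant for both $b$ and $\beta$ in the Euclidean norm $|\cdot|$. For a path $z$ on $[0,T]$, put
\[
\|z\|=\sup_{t\le T}|z(t)|,\qquad \Lambda_z(t)=\int_0^t\beta(z(u))\,du\in\R^5 .
\]
We call the coordinates of $\Lambda_z$ the clocks of $z$.

\subsection{Stochastic Dynamics}
Take independent unit-rate Poisson processes $N^n_1,\dots,N^n_5$, independent of $X^n(0)$. As usual \cite[Section~6.4]{EK}, the chain is constructed by solving
\[
X^n(t)=X^n(0)+\sum_k\ell_k\,N^n_k\Bigl(n\int_0^t\beta_k(\bar X^n(u))\,du\Bigr)
\]
from one jump to the next. It does not explode, because $Q^n(t)\le Q^n(0)+N_1^n(n\lambda t)$ and $S^n\le nc$. Centering the Poisson processes gives
\begin{equation}\label{eq:queue}
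\bar X^n(t)=\bar X^n(0)+\int_0^tb(\bar X^n(u))\,du+\frac1{\sqrt n}M^n\bigl(\Lambda_{\bar X^n}(t)\bigr),
\end{equation}
where
\[
M^n(v)=\sum_k\ell_k\,\frac{N^n_k(nv_k)-nv_k}{\sqrt n},\qquad v\in\R_+^5 .
\]
We use the classical Poisson FCLT in the following form.

\begin{lemma}[Poisson input]\label{lem:poisson}
Let $W$ be a standard real Brownian motion. There are unit-rate Poisson processes $N^n$, each a function of $W$, such that for every $U>0$,
\[
\sup_{0\le u\le U}\Bigl|\frac{N^n(nu)-nu}{\sqrt n}-W(u)\Bigr|\xrightarrow{P}0 .
\]
\end{lemma}
\begin{proof}
Appendix~\ref{app:poisson} gives a direct construction.
\end{proof}

The law of $X^n$ does not depend on how its Poisson processes are realized. We obtain them from Lemma~\ref{lem:poisson}, applied to independent Brownian motions $W_1,\dots,W_5$ that are independent of all the initial states. Then
\begin{equation}\label{eq:noise}
M^n(v)\longrightarrow M(v):=\sum_k\ell_kW_k(v_k)
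\quad\text{locally uniformly on $\R^5_+$, in probability.}
\end{equation}

\subsection{A Comparison Lemma}
The next lemma is deterministic, and it assumes no regularity of the noise $\eta$.

\begin{lemma}[Comparison with a candidate path]\label{lem:compare}
Let $\eta:\R_+^5\to\R^2$ be any function. Let $z$ be a c\`adl\`ag path in $\mathcal E$ satisfying
\[
z(t)=z(0)+\int_0^tb(z(u))\,du+\eta(\Lambda_z(t)),\qquad 0\le t\le T.
\]
Let $y:[0,T]\to\R^2$ be continuous, and define its defect by
\[
\Delta(t,v)=z(0)+\int_0^tb(y(u))\,du+\eta(v)-y(t).
\]
Given $\delta>0$, call $(t,v)\in[0,T]\times\R_+^5$ admissible if $|v-\Lambda_y(t)|\le\delta e^{LT}$. If $|\Delta(t,v)|<\delta$ for every admissible pair, then
\[
|z(t)-y(t)|<\delta e^{Lt},\qquad 0\le t\le T .
\]
\end{lemma}
\begin{proof}
Suppose not, and let $\tau$ be the first time at which the conclusion fails. Such a time exists by right continuity. For $f=\beta$ and for $f=b$,
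\[
\Bigl|\int_0^\tau\bigl[f(z(u))-f(y(u))\bigr]du\Bigr|
\le\int_0^\tau L\delta e^{Lu}\,du=\delta(e^{L\tau}-1).
\]
The case $f=\beta$ shows that $(\tau,\Lambda_z(\tau))$ is admissible. The case $f=b$ then gives
\[
|z(\tau)-y(\tau)|\le|\Delta(\tau,\Lambda_z(\tau))|+\delta(e^{L\tau}-1)<\delta e^{L\tau},
\]
which contradicts the choice of $\tau$.
\end{proof}

By \eqref{eq:queue}, the lemma applies to each sample path of $z=\bar X^n$, with $\eta=M^n/\sqrt n$. Only $y$ and $\delta$ remain to be chosen.

\section{Fluid Approximation}\label{sec:fluid}

Fix a deterministic $x(0)\in\mathcal E$. Since $b$ is Lipschitz, the equation $\dot x=b(x)$ has a unique solution $x=(q,s)$. In coordinates,
\[
\dot q=\lambda-\mu(q\wedge s)-\theta(q-s)^+,\qquad
\dot s=\gamma(c-s)-p\mu(q\wedge s).
\]
The drift never points out of $\mathcal E$: we have $\dot q=\lambda$ on the side $q=0$, $\dot s=\gamma c$ on the side $s=0$, and $\dot s\le0$ on the side $s=c$. Hence $x$ stays in $\mathcal E$, and its clocks are nonnegative and nondecreasing.

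\begin{theorem}[Fluid limit]\label{thm:fluid}
If $\bar X^n(0)\Rightarrow x(0)$, then $\sup_{t\le T}|\bar X^n(t)-x(t)|\xrightarrow{P}0$ for each $T>0$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:fluid} applies Lemma~\ref{lem:compare} to the candidate $y=x$.
\end{proof}

\subsection{Steady-State Regimes}
Put $c^*=\lambda/\mu+\lambda p/\gamma$ and $\kappa=\gamma/(\gamma+p\mu)$. Solving the linear system $b=0$ on each side of $q=s$ gives the equilibrium found in \cite{FP}:
\[
x^*=(q^*,s^*)=
\begin{cases}
\bigl(\lambda/\mu,\ c-\lambda p/\gamma\bigr),&c\ge c^*,\\[2pt]
\bigl(\kappa c+(\lambda-\mu\kappa c)/\theta,\ \kappa c\bigr),&c<c^*.
\end{cases}
\]
The gap $s^*-q^*$ has the sign of $c-c^*$.

\section{Diffusion limits and covariance structure}\label{sec:diffusion}

Define
\[
\hX^n=\sqrt n\,(\bar X^n-x),\qquad
\Sigma(t)=\sum_k\ell_k\ell_k^\top\beta_k(x(t)).
\]
By \eqref{eq:drift}, the Jacobian of $b$ is $J_\UL$ on $\{q<s\}$, while on $\{q>s\}$ it is
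\[
J_\OL=\begin{pmatrix}-\theta&\theta-\mu\\0&-(\gamma+p\mu)\end{pmatrix}.
\]
The derivative of $b$ at $x(t)$ in the direction $w=(w_1,w_2)$ is
\[
F(t,w)=
\begin{cases}
J_\UL w,&q(t)<s(t),\\
J_\OL w,&q(t)>s(t),\\
J_\UL w+h\,(w_1-w_2)^+,&q(t)=s(t).
\end{cases}
\]
Indeed, \eqref{eq:drift} shows that for each fixed $t$ and $w$,
\begin{equation}\label{eq:derivative}
\sqrt n\,\bigl[b\bigl(x(t)+w/\sqrt n\bigr)-b(x(t))\bigr]=F(t,w)
\qquad\text{for all large }n.
\end{equation}
In particular, $F$ is Borel, it is $L$-Lipschitz in $w$, and $F(t,0)=0$.

\begin{theorem}[Diffusion limit]\label{thm:diffusion}
Let $T>0$ and $x(0)\in\mathcal E$, and assume that $\hX^n(0)\Rightarrow\hX(0)$ in $\R^2$. Then $\hX^n\Rightarrow\hX$ in $D([0,T],\R^2)$. The limit is the unique strong solution of
\begin{equation}\label{eq:sde}
d\hX(t)=F\bigl(t,\hX(t)\bigr)\,dt+\Sigma^{1/2}(t)\,dW(t),
\end{equation}
where $W$ is a standard planar Brownian motion independent of $\hX(0)$.

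In particular, if $\inf_{t\le T}|q(t)-s(t)|>0$, then $x$ stays in one regime $r\in\{\UL,\OL\}$, and
\[
d\hX(t)=J_r\hX(t)\,dt+\Sigma^{1/2}(t)\,dW(t).
\]
\end{theorem}
\begin{proof}
Appendix~\ref{app:diffusion} applies Lemma~\ref{lem:compare} to the candidate $y=x+\hX/\sqrt n$. Theorem~\ref{thm:fluid} is not used.
\end{proof}

The last assertion is \cite[Theorem~4.1]{FP}, without its hypothesis that $\hX(0)$ be square-integrable.

For the rest of this section take $x(0)=x^*$. The balance equations $b(x^*)=0$ give
\begin{equation}\label{eq:sigma}
\Sigma=\begin{pmatrix}2\lambda&a\\a&2a\end{pmatrix},\qquad a=p\mu(q^*\wedge s^*).
\end{equation}
If $c\ne c^*$, then $\hX$ is an Ornstein--Uhlenbeck process. Both Jacobians are triangular with negative diagonal, so its stationary law is centered Gaussian. The covariance matrix $V$ of that law, with entries $v_{qq},v_{qs},v_{ss}$, satisfies
\begin{equation}\label{eq:lyapunov}
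J_rV+VJ_r^\top+\Sigma=0 .
\end{equation}
The next two statements are the formulas of \cite[Theorems~4.2 and~4.3]{FP}. As there, what is computed is the stationary covariance of the limit process.

\subsection{Underloaded Regime \texorpdfstring{($q^*<s^*$)}{}}
\begin{theorem}\label{thm:UL}
If $c>c^*$, then $v_{qq}=\lambda/\mu$, $v_{qs}=0$ and $v_{ss}=\lambda p/\gamma$.
\end{theorem}
\begin{proof}
The computation is in Appendix~\ref{app:cov}.
\end{proof}

\subsection{Overloaded Regime \texorpdfstring{($q^*>s^*$)}{}}
\begin{theorem}\label{thm:OL}
If $c<c^*$, then
\[
v_{ss}=\frac{c\gamma p\mu}{(\gamma+p\mu)^2},\qquad
v_{qs}=\frac{\gamma+\theta+p\mu-\mu}{\gamma+\theta+p\mu}\,v_{ss},\qquad
v_{qq}=\frac{\lambda+(\theta-\mu)v_{qs}}{\theta}.
\]
\end{theorem}
\begin{proof}
This is also computed in Appendix~\ref{app:cov}.
\end{proof}

\subsection{Critical Regime \texorpdfstring{($q^*=s^*$)}{}}
If $c=c^*$, Theorem~\ref{thm:diffusion} identifies the limit $\hX=(\widehat Q,\widehat S)$ as the solution of
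\[
d\hX=\binom{-\mu(\widehat Q\wedge\widehat S)-\theta(\widehat Q-\widehat S)^+}{-\gamma\widehat S-p\mu(\widehat Q\wedge\widehat S)}\,dt
+\begin{pmatrix}2\lambda&p\lambda\\p\lambda&2p\lambda\end{pmatrix}^{1/2}dW .
\]
This is the boundary diffusion whose identification \cite{FP} defers to later work.

\section{Conclusion and extensions}\label{sec:conclusion}

On a finite horizon, the fluid and diffusion limits of the Erlang--S$^*$ queue are two separate substitutions into Lemma~\ref{lem:compare}. The drift is expanded only along the candidate path. We never need to know which side of the boundary the queue is on, so the critical case requires no further argument.

The factor $e^{LT}$ ties the method to finite horizons. We do not prove convergence of the stationary distributions of the queues, and we do not determine the stationary law of the critical diffusion. A rigorous assessment of the Gaussian closure proposed in \cite{FP} would need information of both kinds.

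\begin{thebibliography}{99}

\bibitem{A} B.~Armbruster. A simple and general proof for the convergence of Markov processes to their mean-field limits. arXiv:1602.05224, 2016.

\bibitem{AY} J.~Az\'ema and M.~Yor. Une solution simple au probl\`eme de Skorokhod. In \emph{S\'eminaire de Probabilit\'es XIII}, Lecture Notes in Mathematics 721, pages 90--115. Springer, 1979.

\bibitem{B} P.~Billingsley. \emph{Convergence of Probability Measures}. Wiley, second edition, 1999.

\bibitem{DHT} J.~G. Dai, S.~He, and T.~Tezcan. Many-server diffusion limits for $G/Ph/n+GI$ queues. \emph{Annals of Applied Probability}, 20:1854--1890, 2010.

\bibitem{DN} R.~W.~R. Darling and J.~R. Norris. Differential equation approximations for Markov chains. \emph{Probability Surveys}, 5:37--79, 2008.

\bibitem{EK} S.~N. Ethier and T.~G. Kurtz. \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{FP} E.~Fuentes-Quezada and J.~Pender. Queues with rechargeable servers. arXiv:2602.10628, 2026.

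\bibitem{Kh} D.~Khoshnevisan. An embedding of compensated compound Poisson processes with applications to local times. \emph{Annals of Probability}, 21:340--361, 1993.

\bibitem{K71} T.~G. Kurtz. Limit theorems for sequences of jump Markov processes approximating ordinary differential processes. \emph{Journal of Applied Probability}, 8:344--356, 1971.

\bibitem{K78} T.~G. Kurtz. Strong approximation theorems for density dependent Markov chains. \emph{Stochastic Processes and their Applications}, 6:223--240, 1978.

\bibitem{MMR} A.~Mandelbaum, W.~A. Massey, and M.~I. Reiman. Strong approximations for Markovian service networks. \emph{Queueing Systems}, 30:149--201, 1998.

\bibitem{PTW} G.~Pang, R.~Talreja, and W.~Whitt. Martingale proofs of many-server heavy-traffic limits for Markovian queues. \emph{Probability Surveys}, 4:193--267, 2007.

\bibitem{P} A.~Prodhomme. Strong Gaussian approximation of metastable density-dependent Markov chains on large time scales. arXiv:2010.06861, 2020.

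\end{thebibliography}

\appendix
\section{Proofs and Technical Details}\label{app:proofs}

\subsection{Proof of Theorem~\ref{thm:fluid}}\label{app:fluid}
\begin{proof}
Fix $\delta>0$ and take $y=x$ in Lemma~\ref{lem:compare}. The defect is
\[
\Delta(t,v)=\bar X^n(0)-x(0)+M^n(v)/\sqrt n .
\]
The admissible $v$ lie in a deterministic compact set that does not depend on $n$. By \eqref{eq:noise}, the defect tends to zero uniformly on that set, in probability. Hence $\mathbb P(\|\bar X^n-x\|\le\delta e^{LT})\to1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:diffusion}}\label{app:diffusion}
\begin{proof}
\emph{The candidate.} A weakly convergent sequence of laws on $\R^2$ can be realized by almost surely convergent random vectors \cite[Theorem~6.7]{B}. We may therefore assume that $\hX^n(0)\to\hX(0)$ almost surely, with all these vectors independent of $W_1,\dots,W_5$. Define $\hX$ by
\begin{equation}\label{eq:limit}
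\hX(t)=\hX(0)+\int_0^tF\bigl(u,\hX(u)\bigr)\,du+G(t),\qquad G(t)=M(\Lambda_x(t)).
\end{equation}
For any continuous forcing $G$, Picard iteration gives a unique solution, which is continuous and is a measurable, nonanticipating function of $(\hX(0),G)$. The forcing $\int_0^\cdot\Sigma^{1/2}dW$ thus yields the unique strong solution of \eqref{eq:sde}. Our forcing has the same law, since both are continuous centered Gaussian processes with covariance $\int_0^{t\wedge t'}\Sigma(u)\,du$, and both are independent of $\hX(0)$.

It therefore suffices to show that $\|\hX^n-\hX\|\to0$ in probability. Every subsequence has a further subsequence along which \eqref{eq:noise} holds almost surely. We work along such a subsequence and fix a sample point at which $\hX^n(0)\to\hX(0)$ and $M^n\to M$ locally uniformly.

\medskip
\emph{The substitution.} Fix $\varepsilon>0$, and take $y=x+\hX/\sqrt n$ and $\delta=\varepsilon/\sqrt n$ in Lemma~\ref{lem:compare}. By $\dot x=b(x)$ and \eqref{eq:limit},
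\begin{align*}
\sqrt n\,\Delta(t,v)={}&\bigl[\hX^n(0)-\hX(0)\bigr]\\
&+\int_0^t\Bigl\{\sqrt n\,\bigl[b(y(u))-b(x(u))\bigr]-F\bigl(u,\hX(u)\bigr)\Bigr\}\,du\\
&+\bigl[M^n(v)-M(\Lambda_x(t))\bigr].
\end{align*}
Each line tends to zero uniformly over admissible $(t,v)$. The first does so by our choice of sample point. In the second, the integrand is bounded by $2L\|\hX\|$ and tends to zero pointwise by \eqref{eq:derivative}, so it tends to zero in $L^1[0,T]$. In the third, admissibility gives
\[
|v-\Lambda_x(t)|\le|v-\Lambda_y(t)|+|\Lambda_y(t)-\Lambda_x(t)|
\le\frac{\varepsilon e^{LT}+LT\|\hX\|}{\sqrt n}.
\]
So $v$ and $\Lambda_x(t)$ are uniformly close and lie in a fixed compact subset of $\R_+^5$. On that set $M^n\to M$ uniformly and $M$ is uniformly continuous.

Hence, for all large $n$, we have $|\Delta(t,v)|<\delta$ at every admissible pair. The lemma gives
\[
\|\hX^n-\hX\|=\sqrt n\,\|\bar X^n-y\|\le\varepsilon e^{LT},
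\]
and $\varepsilon$ was arbitrary.
\end{proof}

\subsection{Covariance Computations, proofs of Theorems~\ref{thm:UL} and~\ref{thm:OL}}\label{app:cov}
\begin{proof}
In underload, $a=p\lambda$ in \eqref{eq:sigma}, and \eqref{eq:lyapunov} reads
\[
\mu v_{qq}=\lambda,\qquad
(\mu+\gamma)v_{qs}=p\lambda-p\mu v_{qq},\qquad
\gamma v_{ss}=p\lambda-p\mu v_{qs}.
\]
In overload, $a=p\mu\kappa c$, and it reads
\[
(\gamma+p\mu)v_{ss}=a,\qquad
(\gamma+\theta+p\mu)v_{qs}=a+(\theta-\mu)v_{ss},\qquad
\theta v_{qq}=\lambda+(\theta-\mu)v_{qs}.
\]
Solving each system from left to right gives the stated values.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:poisson}}\label{app:poisson}

This standard fact does not involve the queue. We prove it so that no functional limit theorem has to be quoted. The method is Skorokhod embedding, with the Az\'ema--Yor stopping rule \cite{AY} for the exponential law. Brownian embeddings of compensated Poisson processes are studied by Khoshnevisan \cite{Kh}.

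\begin{proof}
Let $B$ be a standard Brownian motion. Let $\sigma$ be the first time that $B$ is one unit above its running minimum, and put $d=-\min_{[0,\sigma]}B$, so that $B(\sigma)=1-d$. An increment $B(j+1)-B(j)>1$ forces $\sigma\le j+1$, so $\E\sigma<\infty$. Wald's identities $\E B(\sigma)=0$ and $\E B(\sigma)^2=\E\sigma$ then give $\E d=1$ and $\E\sigma=\operatorname{Var}d$. When $B$ first reaches a negative level, it is at its running minimum. The strong Markov property therefore gives
\[
\mathbb P(d\ge u+u')=\mathbb P(d\ge u)\,\mathbb P(d\ge u'),\qquad u,u'>0.
\]
Thus $d$ is exponential with mean one, and $\E\sigma=1$.

Restart the construction at $\sigma$ and repeat. This produces times $0=\sigma_0<\sigma_1<\cdots$ with i.i.d.\ gaps of mean one, and i.i.d.\ unit exponential depths $d_1,d_2,\dots$. Let $N$ be the Poisson process with jump times $\Gamma_i=d_1+\dots+d_i$, and put $\Gamma_0=0$. Then $B(\sigma_i)=i-\Gamma_i$. For $\Gamma_i\le u<\Gamma_{i+1}$, the value
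\[
N(u)-u=B(\sigma_i)-(u-\Gamma_i)
\]
lies between $B(\sigma_i)$ and $\min_{[\sigma_i,\sigma_{i+1}]}B=B(\sigma_i)-d_{i+1}$. Let $\rho(u)$ be the first time in $[\sigma_i,\sigma_{i+1}]$ at which $B$ takes this value. Since $\sigma_{N(u)}\le\rho(u)\le\sigma_{N(u)+1}$, the function $\rho$ is locally bounded, and the strong law gives $\rho(u)/u\to1$. Hence
\[
\sup_{u\le U}|\rho(nu)/n-u|\to0\quad\text{almost surely.}
\]

Now apply the construction to the Brownian motion $\sqrt n\,W(\cdot/n)$, and call the result $(N^n,\rho^n)$. Then
\[
\frac{N^n(nu)-nu}{\sqrt n}=W\bigl(\rho^n(nu)/n\bigr).
\]
Each $\rho^n$ has the law of $\rho$, so $\sup_{u\le U}|\rho^n(nu)/n-u|\to0$ in probability. The uniform continuity of $W$ on $[0,U+1]$ completes the proof.
\end{proof}

\end{document}
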